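# Exact Threshold for Steady Firing Rates in a Quenched Inhibitory Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the inhibitory integrate-and-fire network of Krapivsky and Redner has steady firing rates if its random wiring is fixed. Each spike lowers the voltages of $K$ targets by a fraction $\Delta<1$ of the threshold, after an arbitrary fixed delay. The initial voltages are independent, the number of neurons is sent to infinity first, and the leak is zero or tends to zero. For every finite $K$ we obtain the critical pulse size $\Delta_c(K)$ as the inverse growth rate of an explicit recursion. For $\Delta\le\Delta_c$ the rates converge to values set by the wiring alone. For $\Delta>\Delta_c$ the network never settles. At every late time, a positive fraction of the neurons have been active but must now stay silent for a time proportional to the age of the network, or to the membrane time constant if that is shorter. The transition occurs exactly where the self-consistent mean inhibition cancels the drive. We show that $\Delta_c<1$ if and only if $K>e$, and that $K\Delta_c^2\to2$ as $K\to\infty$.

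PACS numbers: 87.18.Sn, 87.19.La, 02.50.-r

## I. Introduction

Theories of spiking networks usually assume that each neuron has a steady firing rate. Whether strong random coupling destroys these rates is a long-standing question. For model neurons described only by a rate, mean-field theory predicts a sharp transition to persistent fluctuations [1,2]. Its counterpart for spiking neurons has been disputed [3]. Simulations of sparse inhibitory networks show groups of neurons that fall silent and revive [4], and a related transition was found for non-leaky neurons by simulation and a self-consistent calculation of spike statistics [5]. Rigorous work on non-leaky inhibitory networks has dealt mainly with the stability of finite stochastic systems [6].

Krapivsky and Redner [7] introduced a minimal model in which this question can be posed. They solved its *annealed* version, where the $K$ targets of a neuron are redrawn at each spike, and found a steady state with rate $(1+K\Delta)^{-1}$ for every pulse size $\Delta$. Their simulations suggested that the *quenched* network, with fixed targets, behaves in the same way when $K$ is large. They also proposed adding leak and delays.

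Our goal is to decide when the quenched network has steady rates. We allow for a delay and a weak leak, and we make no large-$K$ approximation.

There are $N$ neurons, each linked permanently to $K$ randomly chosen targets. Alternatively, each directed link is present independently with probability $K/N$, in which case $K>0$ may be any real number. Between events a voltage obeys $\dot V=1-\gamma V$, with $0\le\gamma<1$. At $V=1$ the neuron fires and is reset to $0$. After a delay $t_d\ge0$, the voltage of each target drops by $\Delta$. If a pulse arrives just as the threshold is reached, the firing comes first.

We assume throughout that $0<\Delta<1$. The initial voltages are i.i.d. with a bounded density on $[0,1]$, and no pulses are initially in transit. The model of Ref. [7] has $\gamma=t_d=0$.

We always take $N\to\infty$ first. A tagged neuron then becomes the root of a random tree. It has a Poisson number $D$ of inputs, with mean $K$, and these are the roots of independent copies of the tree. A subscript $j$ marks a quantity belonging to the $j$th input. Probabilities for the root are limiting fractions of neurons in the network (Appendix A).

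Let $\mathcal N(t)$ be the number of spikes of the tagged neuron up to time $t$. Define its memory time and its firing rate by
$$
\tau=\int_0^t e^{-\gamma(t-s)}ds,\qquad R(t)=\frac1\tau\int_0^t e^{-\gamma(t-s)}d\mathcal N(s). \tag{1}
$$
Without leak, $\tau=t$ and $R=\mathcal N(t)/t$. In general $\tau$ is comparable to $\min(t,1/\gamma)$. The limit $\tau\to\infty$ thus means $t\to\infty$ and $\gamma\to0$ in any manner, with the other parameters fixed.

Steady rates should satisfy the rate equation
$$
r\overset{d}{=}\Big(1-\Delta\sum_{j=1}^D r_j\Big)_+, \tag{2}
$$
where the $r_j$ are independent copies of $r$ and $x_+=\max(x,0)$. This equation always has a solution, so the issue is whether the dynamics approaches one. The answer involves a second recursion, which does not contain $\Delta$:
$$
u_0=1,\qquad u_{n+1}\overset{d}{=}\Big(K\,\mathbb Eu_n-\sum_{j=1}^D u_{n,j}\Big)_+ . \tag{3}
$$
The $u_{n,j}$ are independent copies of $u_n$. We set
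$$
\Lambda(K)=\lim_{n\to\infty}(\mathbb Eu_n)^{1/n},\qquad \Delta_c(K)=1/\Lambda(K).
$$

**Theorem 1.** *Consider the infinite network above, with $0<\Delta<1$.*

*(a) If $\Delta\le\Delta_c$, Eq. (2) has a unique solution. There is a function $r$ of the wiring alone, with this distribution, such that $\mathbb E(R-r)^2\to0$ as $\tau\to\infty$. It does not depend on the initial voltages or the delay.*

*(b) If $\Delta>\Delta_c$, there are $c=c(K,\Delta)>0$ and $\tau_0=\tau_0(K,\Delta,t_d)$ such that*
$$
\mathbb P\big(R(t)\ge c\ \text{ and }\ V(t)\le-c\tau\big)\ge c\qquad\text{whenever }\tau\ge\tau_0. \tag{4}
$$
*A neuron in this state cannot fire during $(t,t+c\tau/2]$. For each fixed $\gamma<1/\tau_0$, with probability at least $c$ the tagged neuron is in this state at arbitrarily late times. In particular, for $\gamma=0$, with probability at least $c$ the ratio $\mathcal N(t)/t$ has no limit.*

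*(c) For every solution of Eq. (2), the mean net drive $h=1-K\Delta\,\mathbb Er$ has the same sign as $\Delta_c-\Delta$.*

**Proposition 2.** *The function $\Lambda$ is continuous and nondecreasing. If $we^w=K$, then*
$$
w\le\Lambda(K)\le\sqrt{K/2}. \tag{5}
$$
*The lower bound is exact for $K\le e$, and $\Lambda(K)/\sqrt{K/2}\to1$ as $K\to\infty$. Hence $\Delta_c<1$ if and only if $K>e$.*

The closest earlier results come from ecology. For dense random Lotka–Volterra systems, mean-field theory predicts a transition analogous to $K\Delta^2=2$ [8], with aging beyond it [9]. Marcus, Turner and Bunin [10] studied competition of strength $\Delta$ on sparse directed graphs. They located the transition at $K=e$ for $\Delta>1$ through a binary model, and found it numerically for $\Delta<1$. We know of no earlier determination of this line at finite $K$ and $\Delta<1$, or proof of the behavior on its two sides. Our proof also covers their model without migration.

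In Sec. II we analyze the rate equation and prove part (c). Section III proves convergence below and on the critical line, and Sec. IV treats the phase above it. Section V gives a summary. The appendices construct the infinite network and prove Proposition 2.

## II. The Rate Equation and the Critical Line

Inhibition reverses the usual order between rates. The main idea of this section is that, once the mean input is subtracted, it *preserves* the increasing convex order.

We use two elementary Poisson identities [11]. Let $\Sigma=\sum_{j\le D}b_j$, with $b,b_1,b_2,\dots$ independent and of law $\alpha$. Mecke's formula gives
$$
\mathbb E[\Sigma F(\Sigma)]=K\,\mathbb E[bF(\Sigma+b)]. \tag{6}
$$
If $\Sigma_s$ is built from the mixture $(1-s)\alpha+s\beta$, then
$$
\frac{d}{ds}\mathbb EF(\Sigma_s)=K\int \mathbb EF(\Sigma_s+b)\,(\beta-\alpha)(db). \tag{7}
$$
For bounded summands and $F$ of polynomial growth, both follow by expanding in the value of $D$. Equation (7) also holds for vector summands.

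For a compactly supported law $\alpha$ on $[0,\infty)$, let $m_\alpha$ be its mean and $\alpha^\lambda$ the law of $\lambda b$. Write $\alpha\preceq\beta$ if
$$
g(y)=\int(b-y)_+\,(\beta-\alpha)(db)\ge0\qquad\text{for all }y\ge0 .
$$
Equivalently, every increasing convex function has at least as large a mean under $\beta$ as under $\alpha$. Define
$$
\xi_\alpha=Km_\alpha-\Sigma,\qquad T_h\alpha=\text{law of }(h+\Delta\xi_\alpha)_+ .
$$

Let $\xi_s$ correspond to the mixture $(1-s)\alpha+s\beta$. For smooth $\phi$, Eq. (7) gives
$$
\frac{d}{ds}\mathbb E\phi(\xi_s)=K\int\mathbb E\big[\phi(\xi_s-b)+b\,\phi'(\xi_s)\big](\beta-\alpha)(db).
$$
Integrate over $s$ and let $\phi'$ increase to the indicator of $(z,\infty)$. Since $(v-b)_++b=v+(b-v)_+$, we obtain
$$
\mathbb E(\xi_\beta-z)_+-\mathbb E(\xi_\alpha-z)_+=K\int_0^1\mathbb E\big[g(\xi_s-z);\ \xi_s>z\big]ds. \tag{8}
$$
Thus $T_h$ preserves $\preceq$. It also satisfies $T_h(\alpha^\lambda)=(T_{h/\lambda}\alpha)^\lambda$.

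These properties show that $\Lambda$ exists. Put $e_n=\mathbb Eu_n>0$. In the order $\preceq$, the law of $u_n$ lies between the point masses at $e_n$ and $Ke_{n-1}$. Hence $e_ne_k\le e_{n+k}\le Ke_{n-1}e_k$. By Fekete's lemma the limit exists, and it obeys the convergent bounds
$$
e_n^{1/n}\le\Lambda\le(Ke_{n-1})^{1/n}.
$$
Any $\alpha$ with $m_\alpha>0$ also lies between two point masses at positive locations. Iterating $T_0$ therefore gives
$$
T_0\alpha\preceq\alpha^\lambda\ \Rightarrow\ \Delta\Lambda\le\lambda,\qquad
T_0\alpha\succeq\alpha^\lambda\ \Rightarrow\ \Delta\Lambda\ge\lambda. \tag{9}
$$

For a law $\alpha$ on $[0,1]$, put $h_\alpha=1-K\Delta m_\alpha$ and $S\alpha=T_{h_\alpha}\alpha$. This is the law of $(1-\Delta\Sigma)_+$, so Eq. (2) reads $\mu=S\mu$. A solution exists by the Schauder–Tychonoff theorem, since $S$ is weakly continuous. For a solution $\mu$ we write
$$
X=1-\Delta\Sigma,\qquad h=\mathbb EX=h_\mu .
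$$
Then $X_+$ has law $\mu$, and $X=1$ with probability at least $e^{-K}$.

*Proof of Theorem 1(c).* For $x\le1$ we have
$$
(x-\eta)_+\le(1-\eta)x_+\quad\text{if }0\le\eta\le1, \tag{10}
$$
and the reverse inequality holds if $\eta\le0$. The law of $(X-h)_+$ is $T_0\mu$. By (9), $h\ge0$ implies $\Delta\Lambda\le1-h$, while $h\le0$ implies $\Delta\Lambda\ge1-h$. ∎

**Lemma 3.** *Every solution $\mu$ has support $[0,1]$.*

*Proof.* The support contains $1$. If it contains $b>0$, it contains $(1-k\Delta b)_+$ for all integers $k\ge0$. One of these numbers lies in $(0,\Delta b]$. Since $\Delta<1$, the support contains arbitrarily small positive numbers, and hence arbitrarily fine arithmetic progressions across $[0,1]$. ∎

Call a law $\alpha$ on $[0,1]$ a *subsolution* if $\alpha\preceq S\alpha$, and a *supersolution* if $\alpha\succeq S\alpha$. The next proof uses the classical sliding argument for monotone operators [12].

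**Lemma 4.** *Let $\mu$ be a solution with $h\ge0$. A subsolution $\alpha$ with $m_\alpha\ge m_\mu$ satisfies $\alpha\preceq\mu$. A supersolution $\beta$ with $m_\beta\le m_\mu$ satisfies $\mu\preceq\beta$. Consequently $m_\alpha\le m_\mu\le m_\beta$ for every subsolution $\alpha$ and supersolution $\beta$.*

*Proof.* In both cases we have a subsolution $\alpha$ and a supersolution $\beta$, one of them equal to $\mu$, with $h_\alpha\le h_\beta$ and $h_\beta\ge0$. We must show that $\alpha\preceq\beta$.

Since $S\beta$ has an atom at $1$, we have $m_\beta>0$. Hence there is a smallest $\lambda\ge1$ with $\alpha\preceq\beta^\lambda$. Suppose that $\lambda>1$.

Unless $h_\alpha=h_\beta=0$, we have $h_\alpha/\lambda\le h_\beta-\eta$ for all small $\eta>0$. Then (10) gives
$$
\alpha\preceq T_{h_\alpha}(\beta^\lambda)\preceq(T_{h_\beta-\eta}\beta)^\lambda\preceq(S\beta)^{\lambda(1-\eta)}\preceq\beta^{\lambda(1-\eta)},
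$$
contrary to the minimality of $\lambda$.

If $h_\alpha=h_\beta=0$, then $m_\alpha=m_\beta=1/(K\Delta)$. Apply (8) to the pair $\alpha,\beta^\lambda$. Its function $g$ is continuous and nonnegative, with $g(0)=(\lambda-1)m_\beta>0$. Since $\alpha\preceq T_0\alpha$ and $\beta^\lambda\succeq T_0(\beta^\lambda)$,
$$
g(y)\ge K\Delta\int_0^1\mathbb E\big[g(\xi_s-y/\Delta);\ \xi_s>y/\Delta\big]ds .
$$
By Lemma 3, for $0<s<1$ the support of $\xi_s$ is the half-line ending at $[1+s(\lambda-1)]/\Delta>1/\Delta$. For $y\in[0,1]$, the variable $\xi_s-y/\Delta$ therefore takes arbitrarily small positive values with positive probability. Thus $g>0$ on all of $[0,1]$. As $\alpha$ is supported in $[0,1]$, we can again decrease $\lambda$, a contradiction. ∎

For $\Delta\le\Delta_c$, Lemma 4 shows that any two solutions have the same mean and dominate each other. The solution is therefore unique.

## III. Approach to the Steady State

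We first remove the leak and the delay by a change of time. Fix $t$ and $\gamma$ with $\tau\ge1$. For $0\le s\le t$, set
$$
x=\frac1\tau\int_0^se^{-\gamma(t-v)}dv,\qquad Y(x)=\frac1\tau\int_0^se^{-\gamma(t-v)}d\mathcal N(v).
$$
Then $x$ runs over $[0,1]$ and $Y(1)=R(t)$. Successive spikes are at least one time unit apart, so $Y\le1+1/\tau\le2$.

Put $U(x)=x-\Delta\sum_jY_j(x)$. Integrating the voltage equation gives
$$
\frac{e^{-\gamma(t-s)}V(s)}{\tau}=U(x)-Y(x)+O\Big(\frac{1+D}{\tau}\Big). \tag{11}
$$
Indeed, the initial voltage contributes at most $1/\tau$, and the delay changes each $Y_j$ by at most $2(e^{\gamma t_d}-1)+(1+t_d)/\tau$. Since $\gamma\le1/\tau$, the constant in (11) depends only on $t_d$.

Because $V\le1$ and $Y$ is nondecreasing, (11) gives $Y(x)\ge U(y)$ for all $y\le x$, up to the stated error. Equality holds, up to such an error, when $y$ marks the last spike up to $x$, or at $y=0$ if there is none. Hence, uniformly in $x$,
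$$
Y(x)=\Phi(x)+O\Big(\frac{1+D}{\tau}\Big),\qquad \Phi(x)=\sup_{y\le x}\Big(y-\Delta\sum_{j=1}^DY_j(y)\Big). \tag{12}
$$

Only this property matters below. Attach arbitrary i.i.d. marks, such as initial voltages, to the vertices of the tree. Consider a sequence of nondecreasing paths $Y:[0,1]\to[0,2]$ with $Y(0)=0$, each a measurable function of the marked tree. Call the sequence *admissible* if $\sup_x|Y-\Phi|\to0$ in probability. By (12), every sequence of pairs $(t,\gamma)$ with $\tau\to\infty$ gives an admissible sequence.

*Proof of Theorem 1(a).* The path $\Phi$ is nondecreasing and 1-Lipschitz, with $\Phi(0)=0$, so it lies in a compact set. It is also Lipschitz in the input paths. Replacing $Y$ by $\Phi$ therefore preserves admissibility, and every admissible sequence has subsequential limits in law. Each limit is a nondecreasing 1-Lipschitz path with $Y\overset d=\Phi$, where $\Phi$ is built from independent copies of $Y$. The same holds jointly for two admissible sequences.

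We claim that such a limit is a straight line. For $x<x'$,
$$
\Phi(x')-\Phi(x)\le\sup_{x\le y\le x'}\,[U(y)-U(x)].
$$
Thus $\Phi'(x)\le(1-\Delta\sum_jY_j'(x))_+$ wherever the derivatives exist. By Fubini's theorem, the law $\alpha_x$ of $Y'(x)$ is a subsolution for almost every $x$. On the other hand $\Phi(1)\ge U(1)_+$, so the law $\beta$ of $Y(1)$ is a supersolution.

Lemma 4 now gives
$$
m_\mu\le m_\beta=\int_0^1m_{\alpha_x}\,dx\le m_\mu .
$$
All these means are therefore equal, for almost every $x$. A second use of Lemma 4 gives $\alpha_x\preceq\mu\preceq\beta$. Comparing second moments,
$$
\mathbb E\int_0^1[Y'(x)-Y(1)]^2dx=\int_0^1\mathbb EY'(x)^2dx-\mathbb EY(1)^2\le0 .
$$
Hence $Y(x)=xY(1)$, and $Y(1)$ has law $\mu$.

Next take two admissible sequences on the same marked tree, and let $(r,r')$ be the slopes of a joint limit. Then
$$
(r,r')\overset d=\Big(\big(1-\Delta\textstyle\sum_jr_j\big)_+,\ \big(1-\Delta\sum_jr_j'\big)_+\Big).
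$$
By convexity of $x_+$, the law of $(r+r')/2$ is a supersolution. Its mean is $m_\mu$, so Lemma 4 yields
$$
\mathbb Er^2\le\mathbb E\Big(\frac{r+r'}2\Big)^2=\mathbb Er^2-\frac14\mathbb E(r-r')^2 .
$$
Thus $r=r'$, and the values $Y(1)$ of any two admissible sequences merge in mean square.

Applied to two subsequences, this shows that each sequence is Cauchy. All admissible sequences therefore have a common limit $r$, whatever the delay. Finally, let each mark consist of two independent initial voltages. The two resulting limits coincide and are conditionally independent given the tree, so $r$ is a function of the tree alone. ∎

This confirms the annealed firing rate in the regime emphasized in Ref. [7], where $K\to\infty$ with $K\Delta$ fixed. There $K\Delta^2\to0$, so $\Delta\le\Delta_c$ by (5) and $h\ge0$. Moreover $\operatorname{Var}X\le K\Delta^2\to0$. Hence $r-h\to0$ in mean square, and the relation $h=1-K\Delta\,\mathbb Er$ gives $r\to(1+K\Delta)^{-1}$.

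## IV. Evolution Above the Critical Line

For $\Delta>\Delta_c$, Eq. (2) still has solutions. We show that no rule applied identically at every vertex of the tree can realize one, even approximately.

**Theorem 5.** *If $\Delta_c<\Delta<1$, there is $\kappa=\kappa(K,\Delta)>0$ such that every measurable function $R$ of the marked tree with values in $[0,2]$ satisfies*
$$
\mathbb E\Big|R-\Big(1-\Delta\sum_{j=1}^DR_j\Big)_+\Big|\ge\kappa. \tag{13}
$$

The proof compares two trees that agree near the root. This is the device behind the bivariate uniqueness criterion of Aldous and Bandyopadhyay [13], and our use of it resembles the overlap gap arguments of Gamarnik and Sudan [14]. The work lies in deducing from $h<0$ that nearby solutions repel each other.

Fix a solution $\mu$, so that $h<0$. Along one branch of the tree, rates are transmitted by
$$
a_k=X_k-\Delta a_{k-1}, \tag{14}
$$
as long as they stay positive. Here the $X_k$ are independent copies of $X$. Let $O_n\subset\mathbb R^n$ be the set of $(X_1,\dots,X_n)$ for which $a_1,\dots,a_n>0$ for *every* $a_0\in[0,1]$. This set is open.

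**Lemma 6.** *There is an $n$ with $(K\Delta^2)^n\,\mathbb P(O_n)\ge4$.*

*Proof.* We first obtain growth for almost every end point, and then make it uniform in the starting point. The second step needs care because $X$ has atoms.

For $0<a<1$ put $f(a)=\mathbb E[X;X>a]$, and put $f=0$ elsewhere. Then $e^{-K}\le f\le1$ on $(0,1)$. Define
$$
\mathcal Lf(a)=K\Delta\,\mathbf 1_{(0,1)}(a)\ \mathbb Ef\Big(\frac{X-a}{\Delta}\Big).
$$
Let $b$ have law $\mu$ and be independent of $X$. By (6),
$$
\mathbb E[X-h;\ X>a]=K\Delta\,\mathbb E\Big[b;\ 0<\frac{X-a}\Delta\le b\Big].
$$
For $0<a<1$, the right side equals $\mathcal Lf(a)$ unless $a$ is an atom of $X-\Delta b$. The left side is $f(a)+|h|\,\mathbb P(X>a)$. Since $X\le1$,
$$
\mathcal Lf\ge(1+|h|)f\qquad\text{almost everywhere.} \tag{15}
$$

Let $J$ be the random open interval of starting points for which $a_0,\dots,a_M$ all lie in $(0,1)$. Let $B$ be its image under $a_0\mapsto a_M$. Both may be empty. Solving (14) backwards shows that $\mathcal L^Mf(a)\le(K\Delta)^M\,\mathbb P(a\in B)$. Choose $M$ so that $e^{-K}(1+|h|)^M\ge16$ and $\Delta^{-M}\ge8$. Iterating (15) gives
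$$
\mathbb P(a\in B)\ge16(K\Delta)^{-M}\qquad\text{for almost every }a\in(0,1). \tag{16}
$$

Let $\zeta(E)$ be the expected number of end points of $B$ in a set $E$. This is a finite measure. Divide $[0,1]$ into $L$ equal closed cells. For large $L$, every cell $A$ has an open half $A^*$ with $\zeta(A^*)\le8(K\Delta)^{-M}$. Otherwise offending cells would shrink to a point. That point misses one half of each such cell, so its punctured neighborhoods would have measure bounded away from zero, which is impossible. Fix such an $L$. By (16),
$$
\mathbb P(A^*\subset B)\ge8(K\Delta)^{-M}.
$$
On this event, the preimage of $A^*$ is a subinterval of $J$ of length $\Delta^{-M}/(2L)$. It contains at least $\Delta^{-M}/2-2\ge\Delta^{-M}/4$ cells.

For cells $I$ and $A$, define the matrix
$$
Q(I,A)=(K\Delta^2)^M\,\mathbb P\big(I\subset J,\ \text{and $I$ is mapped into the interior of }A\big).
$$
We have shown that $\sum_IQ(I,A)\ge2$ for every $A$. Every column sum of $Q^q$ is therefore at least $2^q$, and so is at least one row sum. Different itineraries of cells give disjoint events. Thus for each $q$ there is a cell $I$ with
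$$
(K\Delta^2)^{qM}\,\mathbb P\big(a_1,\dots,a_{qM}>0\text{ for all }a_0\in I\big)\ge2^q. \tag{17}
$$

It remains to steer all of $[0,1]$ into $I$. Take $X_1=\dots=X_{k-2}=1$. These steps keep every point positive and bring it within $\Delta^{k-2}$ of $1/(1+\Delta)$. Let $a$ be the center of $I$ and let $\theta=1/(4L)$. Take $X_{k-1}$ close to $\Delta/(1+\Delta)+\theta$, and $X_k$ close to $a+\Delta\theta$. Both values lie in $(0,1)$, so these choices have positive probability by Lemma 3.

For large $k$, the point $a_{k-1}$ is then close to $\theta>0$, and $a_k\in I$. There are finitely many cells, so one $k$ and one lower bound $p>0$ on this probability serve for all of them. With $n=k+qM$, Eq. (17) gives
$$
(K\Delta^2)^n\,\mathbb P(O_n)\ge p\,(K\Delta^2)^k\,2^q,
$$
which exceeds $4$ for large $q$. ∎

We now pass from one branch to the whole tree. For a law $\pi$ of a pair $(b,b')$, put $d(\pi)=\frac12\mathbb E(b-b')^2$. Let $S_2\pi$ be the law of $(X_+,X'_+)$, where
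$$
(X,X')=(1,1)-\Delta\sum_{j=1}^D(b_j,b_j') \tag{18}
$$
and the pairs are independent with law $\pi$.

**Lemma 7.** *Let $n$ be as in Lemma 6. There is $\varepsilon>0$ with the following property. If both marginals of $\pi$ equal $\mu$, and $d(S_2^k\pi)\le\varepsilon$ for $0\le k<n$, then $d(S_2^n\pi)\ge2d(\pi)$.*

*Proof.* Let $\pi_*$ be the law of $(b,b)$, with $b$ of law $\mu$. On $[0,1]^2$ define
$$
G_\pi(a,a')=(\pi_*-\pi)(b>a,\ b'>a')\ge0 .
$$
For Lipschitz $\phi$ and $\psi$ we have Hoeffding's identity
$$
\int\phi(b)\psi(b')\,d(\pi_*-\pi)=\iint\phi'(a)\psi'(a')\,G_\pi(a,a')\,da\,da'. \tag{19}
$$
It follows by writing $\phi(b)=\phi(0)+\int_0^b\phi'$, and similarly for $\psi$. In particular $d(\pi)=\iint G_\pi$.

Choose $s$ uniformly in $[0,1]$, and build $(X,X')$ as in (18) from $(1-s)\pi_*+s\pi$. Since $S_2\pi_*=\pi_*$, Eq. (7) gives
$$
\int\phi(b)\psi(b')\,d(\pi_*-S_2\pi)=K\,\mathbb E\int\phi\big((X-\Delta b)_+\big)\,\psi\big((X'-\Delta b')_+\big)\,d(\pi_*-\pi).
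$$
Apply (19) to both sides, with smooth $\phi$ and $\psi$. The products $\phi'(a)\psi'(a')$ determine a measure. Hence the measure $G_{S_2\pi}\,da\,da'$ equals $K\Delta^2$ times the average image of $G_\pi\,da\,da'$ under
$$
(a,a')\mapsto(X-\Delta a,\ X'-\Delta a'),
$$
restricted to the open positive quadrant. This relation is exact.

Iterating it $n$ times and taking total masses, we get
$$
d(S_2^n\pi)\ge(K\Delta^2)^n\ \mathbb P(\mathbf X\in O_n,\ \mathbf X'\in O_n)\ d(\pi). \tag{20}
$$
Here $\mathbf X=(X_1,\dots,X_n)$, and likewise for $\mathbf X'$. The pairs $(X_k,X_k')$ are independent, and the $k$th is built as above from $S_2^{k-1}\pi$.

The vector $\mathbf X$ has the law used in Lemma 6, whatever $\pi$ is. Because the marginals are equal, $X_k-X_k'$ is, given $s$, a centered Poisson sum. Thus $\mathbb E(X_k-X_k')^2\le2K\Delta^2\varepsilon$. Since $O_n$ is open, Chebyshev's inequality shows that the probability in (20) is at least $\mathbb P(O_n)/2$ for small $\varepsilon$. ∎

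*Proof of Theorem 5.* Suppose that the left side of (13) tends to zero along a sequence $R^{(i)}$. Along a subsequence, the laws of $R^{(i)}$ converge to a solution $\mu$. Take $n$ and $\varepsilon$ from Lemma 7, and decrease $\varepsilon$ so that it is less than the variance of $\mu$.

Let $\mathcal F_l$ be generated by the marks and numbers of inputs of the vertices at depth less than $l$. Take two marked trees that share this information and are otherwise independent. Let $\pi_l^{(i)}$ be the joint law of $R^{(i)}$ on the two trees. Then
$$
d(\pi_l^{(i)})=\mathbb E\operatorname{Var}\big(R^{(i)}\mid\mathcal F_l\big).
$$
By martingale convergence, this decreases from $\operatorname{Var}R^{(i)}$ to $0$ as $l$ grows. For large $i$ there is thus a last depth $l_i$ at which it exceeds $\varepsilon$. Along a further subsequence $\pi^{(i)}_{l_i}\to\pi$, where $\pi$ has marginals $\mu$ and $d(\pi)\ge\varepsilon$.

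If two trees share $\mathcal F_{l+1}$, the pairs of values at their inputs are independent with law $\pi_l^{(i)}$. The error in (13) tends to zero on each tree. Hence $\pi^{(i)}_{l_i+k}\to S_2^k\pi$ for every $k$. The numbers $d_k=d(S_2^k\pi)$ are therefore nonincreasing, and $d_k\le\varepsilon$ for $k\ge1$.

Since $\Delta<1$, the event $D=1$ alone gives $d_1\ge Ke^{-K}\Delta^2d_0>0$. Lemma 7, applied to $S_2\pi$, now gives $d_{n+1}\ge2d_1>d_1$. This is a contradiction. ∎

*Proof of Theorem 1(b).* Apply Theorem 5 to $R=R(t)$. We have $R-U(1)_+=\min\{R,\,R-U(1)\}$, and (11) gives $R-U(1)=-V(t)/\tau+O((1+D)/\tau)$. As $V\le1$, it follows that
$$
\mathbb E\min\big\{R(t),\ (-V(t))_+/\tau\big\}\ge\kappa/2\qquad\text{for }\tau\ge\tau_0 .
$$
The minimum is at most $2$, so (4) holds with $c=\kappa/8<1$.

Even without further pulses, a voltage needs the time $\gamma^{-1}\ln(1+c\gamma\tau)\ge c\tau/2$ to climb from $-c\tau$ to $0$. For $\gamma=0$ this time is $c\tau$. This gives the silent interval.

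For fixed $\gamma<1/\tau_0$, Eq. (4) holds at all large integer times. By Fatou's lemma, infinitely many of these events occur with probability at least $c$. If they do and $\gamma=0$, a limit of $\mathcal N(t)/t$ would be at least $c$. By the silent intervals, it would also be unchanged on division by $1+c/2$. So there is no limit. ∎

It is instructive to compare this with the annealed network. There all neurons share the net drift $h$, which equals their common firing rate and is therefore positive. This is why a tagged neuron always fires again in Ref. [7]. With fixed wiring each neuron has its own drift $X$, and the mean rate is $\mathbb EX_+$ rather than $\mathbb EX$. The mean drift can then be negative, with activity sustained only by the differences between neurons. Theorem 1 says that the dynamics never approaches such a state.

The same proofs apply to competing species.

**Corollary 8.** *On the same graphs, with $N\to\infty$ first and $0<\Delta<1$, let $\dot z=z(1-z-\Delta\sum_jz_j)$, with i.i.d. initial abundances in $(0,1]$. Put $R(t)=t^{-1}\int_0^tz$. If $\Delta\le\Delta_c$, then $R(t)\to r$ in mean square. If $\Delta>\Delta_c$, then $\mathbb P(R(t)\ge c,\ z(t)\le e^{-ct})\ge c$ for some $c>0$ and all large $t$.*

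*Proof.* The abundances stay in $(0,1]$. Put $\mathcal N(s)=\int_0^sz$ and $u(s)=s-\Delta\sum_j\mathcal N_j(s)$. Then
$$
\ln z(s)=\ln z(0)+u(s)-\mathcal N(s),\qquad e^{\mathcal N(s)}=1+z(0)\int_0^se^{u(v)}dv .
$$
Since $|u'|\le1+D$, the second identity gives, for $s\le t$,
$$
\Big|\mathcal N(s)-\max_{v\le s}u(v)\Big|\le\ln(1+t)+1+D+|\ln z(0)| .
$$
Thus $Y(x)=\mathcal N(xt)/t$ is admissible, and Sec. III applies. The first identity replaces (11) in the proof of (4), with $\ln z$ in the role of $V$. ∎

For $\Delta=0.7$, the bounds (5) place the critical connectivity between $4.08$ and $5.97$. The numerical estimate in Ref. [10] is $5.3$.

## V. Summary

We have located, for every finite $K$ and all $\Delta<1$, the boundary of steady firing in the infinite quenched inhibitory network with zero or vanishing leak. Up to and including the critical line, the wiring determines the long-time rates. Beyond it, a positive fraction of the neurons alternate forever between activity and long silences, although the annealed network still has a steady state. The line does not depend on the delay. The simulations of Ref. [7], with $K=50$ and $\Delta=0.02$, lie well inside the steady phase, since (5) gives $0.2\le\Delta_c(50)<0.35$.

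Several questions remain. We have not treated $\Delta\ge1$, or the limit $t\to\infty$ at fixed $N$. Our theorem gives a sharp transition only as the leak vanishes. Finally, we have shown that the rates keep changing above the critical line, but not that they depend sensitively on the initial voltages.

## Appendix A: The Infinite Network

Fix a horizon $t_*$. Consider one neuron with a prescribed finite set of incoming pulses and with initial voltage $v$. Its $k$th firing time $t_k(v)$ is the first time at which
$$
H(t)=\int_0^te^{\gamma s}ds-e^{\gamma t}-\Delta\sum_{\text{arrivals }s<t}e^{\gamma s}
$$
reaches the level $\sum_{i<k}e^{\gamma t_i(v)}-v$. On $[0,t_*]$, the function $H$ has slope at most $e^{\gamma t_*}$ and only downward jumps. Induction on $k$ then gives
$$
t_k(v)-t_k(v')\ge e^{-\gamma t_*}(v'-v)\qquad\text{if }v<v'\text{ and }t_k(v)\le t_* .
$$
There are at most $t_*+1$ spikes, and $v$ has a bounded density. The probability of firing in $[s,t]\subset[0,t_*]$ is therefore at most $C(t-s)$, with $C$ independent of the pulses.

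On the tree, define times $\sigma_l$ recursively, starting from $\sigma_0=0$. Let $\sigma$ be the minimum of $\sigma_{l-1}$ over the inputs of the root, with $\sigma=\infty$ if there are none. Let $\sigma_l$ be the first firing time at or after $\sigma$ when the root receives only the spikes emitted before $\sigma$.

Additional pulses can only postpone that firing. By induction, the spikes of the root before $\sigma_l$ are the same whatever input is supplied at depth $l$. The initial voltage of the root is independent of its subtrees, so for $t\le t_*$,
$$
\mathbb P(\sigma_l\le t)\le C\,\mathbb E(t-\sigma)_+\le CK\int_0^t\mathbb P(\sigma_{l-1}\le s)\,ds .
$$
Thus $\mathbb P(\sigma_l\le t_*)\le(CKt_*)^l/l!\to0$. This defines the dynamics on the tree uniquely, as a measurable function of the tree and the initial voltages.

In either random graph, the depth-$l$ input neighborhoods of two given neurons converge in total variation to independent Poisson trees. Together with the last bound, this shows that the fraction of neurons with any given measurable property on $[0,t_*]$ converges in probability to the corresponding probability for the root.

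For Corollary 8, take two solutions that differ only from depth $l$ onward. At the root, $|z-z'|\le|\ln z-\ln z'|\le\int_0^t(|z-z'|+\Delta\sum_j|z_j-z_j'|)\,ds$. Gronwall's inequality, iterated along the tree, bounds the expected worst-case difference by $(K\Delta t_*e^{t_*})^l/l!$. The trajectories therefore converge in law to those on the tree.

## Appendix B: Proof of Proposition 2

Regard $\xi_\alpha$ as the value $\xi^{(K)}$, at "time" $K$, of a centered compound Poisson process. For $K<K'$,
$$
\mathbb E[\xi^{(K')}\mid\xi^{(K)}]=\xi^{(K)},\qquad \mathbb E[\xi^{(K)}\mid\xi^{(K')}]=\frac K{K'}\,\xi^{(K')} .
$$
Jensen's inequality, Eq. (8) and induction in (3) give $\Lambda(K)\le\Lambda(K')\le(K'/K)\Lambda(K)$. Hence $\Lambda$ is nondecreasing and continuous.

For the lower bound, let $\alpha$ be the Bernoulli law with mean $w/K=e^{-w}$. Then $\xi_\alpha=w-P$, where $P$ is Poisson with mean $w$. Thus $(\xi_\alpha)_+\ge w\mathbf 1_{\{P=0\}}$, with equality if $w\le1$. The indicator has law $\alpha$. By (9), $\Lambda\ge w$, with equality for $K\le e$.

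For the upper bound, let $b$ have any compactly supported law $\alpha$ on $[0,\infty)$, with second moment $q>0$. Let $Z$ be an independent standard normal variable, and put $\phi(x)=x_+^2$ and $\chi_s=\xi^{(sK)}+\sqrt{(1-s)Kq}\,Z$. For $0<s<1$,
$$
\frac d{ds}\mathbb E\phi(\chi_s)=K\,\mathbb E\Big[\phi(\chi_s-b)-\phi(\chi_s)+b\phi'(\chi_s)-\tfrac12b^2\phi''(\chi_s)\Big]\le0,
$$
because $\phi''$ is nondecreasing. Hence $\mathbb E(\xi_\alpha)_+^2\le Kq/2$. It follows that $\mathbb Eu_n^2\le(K/2)^n$, and so $\Lambda\le\sqrt{K/2}$.

Finally, let $\alpha$ be the law of $\min(Z_+,A)$, with second moment $q_A$. The variable $\xi_\alpha/\sqrt{Kq_A}$ has unit variance and converges in law to $Z$ as $K\to\infty$. Uniformly for $0\le y\le A$,
$$
\mathbb E\Big(\frac{\xi_\alpha}{\sqrt{Kq_A}}-y\Big)_+\to\ \mathbb E(Z-y)_+=\int(b-y)_+\,\alpha(db)+\mathbb E(Z-A)_+ .
$$
The last term is a positive constant. For large $K$, the law of $(\xi_\alpha)_+$ therefore dominates $\alpha^{\sqrt{Kq_A}}$, and (9) gives $\Lambda\ge\sqrt{Kq_A}$. Since $q_A\to1/2$ as $A\to\infty$, the proof is complete. ∎
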